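\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=2pt}
\allowdisplaybreaks

\title{Sharp bounds on the iterates of the subgradient method\\ for robust signal recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Lai and Li proved that the subgradient method is bounded on robust PCA, robust phase retrieval and robust matrix sensing for nonincreasing step sizes $\alpha_k\le\bar\alpha/(k+1)$, where $\bar\alpha$ is not explicit and depends on the initialization. We determine exactly which small nonincreasing step sizes keep the method bounded on these problems. For phase retrieval, all of them do. For robust PCA and matrix sensing, with subgradients computed by the usual sign rule, boundedness on all instances holds if and only if the step sizes are square summable or bounded away from zero. In particular, constant step sizes give bounded iterates although the objectives are not coercive. This holds in every rank, below a threshold independent of the initialization and of the observations. More precisely, the worst-case norm of the $k$-th iterate is of order $\Gamma_k^{1/4}$, where $\Gamma_0=1$ and $\Gamma_{k+1}=\min\{\Gamma_k+\alpha_k^2,\alpha_k^{-2}\}$. We also obtain convergence to a critical point from every initialization with step sizes $\alpha/(k+1)$, for every $\alpha>0$.
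\end{abstract}

\section{Introduction}

When a few measurements of a signal are grossly wrong, it is natural to fit the data in the $\ell_1$ norm. When the signal is a low-rank matrix, it is economical to optimize over its factors. Together, these two choices produce unconstrained problems that are neither smooth nor convex. We consider the three problems treated by Cai, Lai and Li \cite{CLL26}.

\begin{example}[Robust principal component analysis \cite{KK05}]\label{ex:rpca}
A matrix $M\in\R^{m\times n}$ is approximated in the entrywise $\ell_1$ norm by minimizing
\begin{equation}\label{eq:rpca}
f(X,Y):=\|XY^\top-M\|_1,\qquad X\in\R^{m\times r},\ Y\in\R^{n\times r}.
\end{equation}
\end{example}

\begin{example}[Robust phase retrieval \cite{DDP20}]\label{ex:phase}
From vectors $a_1,\dots,a_N\in\R^n$, not all zero, and observations $b\in\R^N$, one forms
\begin{equation}\label{eq:phase}
f(x):=\frac1{2N}\sum_{i=1}^N\bigl|\ip{a_i}{x}^2-b_i\bigr|,\qquad x\in\R^n.
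\end{equation}
\end{example}

\begin{example}[Robust matrix sensing \cite{LZSV20}]\label{ex:sensing}
From matrices $A_1,\dots,A_N\in\R^{m\times n}$ and observations $b\in\R^N$, one forms
\begin{equation}\label{eq:sensing}
f(X,Y):=\frac1N\sum_{i=1}^N\bigl|\ip{A_i}{XY^\top}-b_i\bigr|,\qquad X\in\R^{m\times r},\ Y\in\R^{n\times r}.
\end{equation}
As in \cite{CLL26}, we always assume that for some $c>0$,
\begin{equation}\label{eq:rip}
\frac1N\sum_{i=1}^N\ip{A_i}{L}^2\ge c\|L\|^2\quad\text{whenever }\operatorname{rank}L\le r.
\end{equation}
\end{example}

A \emph{subgradient sequence} of $f$ with step sizes $\alpha_k>0$ is a sequence satisfying
\[
Z_{k+1}\in Z_k-\alpha_k\partial f(Z_k),\qquad k\in\mathbb N,
\]
where $\partial f$ is the Clarke subdifferential \cite{Cla90}. The objectives \eqref{eq:rpca} and \eqref{eq:sensing} are constant along the curves $t\mapsto(tX,Y/t)$, so a bound on the function values does not confine the iterates. This leads to the following question.

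\begin{center}
Which step sizes keep the subgradient method bounded on Examples \ref{ex:rpca}--\ref{ex:sensing}?\\
For the other step sizes, how fast can the iterates grow?
\end{center}

Much of the convergence theory takes boundedness as a hypothesis. For locally Lipschitz semialgebraic functions and square summable, nonsummable step sizes, the limit points of a bounded subgradient sequence are critical \cite{DDKL20}. Lai and Song \cite{LS25} showed that a bounded sequence converges when the step sizes are of order $1/k$. Chzhen and Schechtman \cite{CS26} gave another proof, together with rates for sequences that stay in a compact set. Boundedness can be deduced from coercivity \cite{JLai23,LZZS24}, which \eqref{eq:rpca} and \eqref{eq:sensing} lack. The closest result to ours is \cite[Theorem 2.8]{CLL26}, which adapts an argument of Josz \cite{Jos23} for the gradient method. It concerns locally Lipschitz semialgebraic functions whose continuous-time subgradient trajectories are bounded, a class containing the three examples. For each bounded set of initial points, it provides some $\bar\alpha>0$ such that subgradient sequences with nonincreasing step sizes $\alpha_k\le\bar\alpha/(k+1)$ are uniformly bounded. It gives no estimate of $\bar\alpha$ or of the bound.

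In continuous time, boundedness comes from the conservation of $X^\top X-Y^\top Y$ \cite{DHL18,JLi23}. A discrete step changes this matrix by a term of order $\alpha_k^2$, a fact used by Du, Hu and Lee \cite{DHL18} for gradient descent with decaying step sizes. If $\sum\alpha_k^2=\infty$, these changes can accumulate and determine the long-term behavior. This drift is studied in \cite{ZWLW24} for stochastic gradient descent. It also appears in the stability theory of Josz \cite{Jos25,Jos26}, who uses conserved quantities as candidates for discrete Lyapunov functions. We follow that idea, but the conserved quantity alone is not a Lyapunov function here. We know of no earlier boundedness result for \eqref{eq:rpca} or \eqref{eq:sensing} with constant step sizes, general data and arbitrary initialization.

We make two contributions. The first is a set of upper bounds (Theorem \ref{thm:main} and Proposition \ref{prop:phase}) that remove the restrictions of \cite[Theorem 2.8]{CLL26} on the three examples. Square summable step sizes give bounded iterates, with no smallness or monotonicity requirement. Constant step sizes do so as well when subgradients are computed by the sign rule, below a threshold that does not depend on the initialization or on the observations. For phase retrieval, and for generic square sensing matrices under the sign rule, every sequence of step sizes below the threshold is allowed. The second contribution is a matching lower bound for every small nonincreasing sequence of step sizes (Theorem \ref{thm:lower}). The resulting picture is not monotone: for $\alpha_k=\alpha/(k+1)^\gamma$, boundedness is guaranteed when $\gamma=0$ or $\gamma>1/2$, and can fail for every $\gamma\in(0,1/2]$.

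Our upper bounds use the factorized structure in place of semialgebraicity. They do not cover the whole abstract class of \cite{CLL26}, and cannot do so. Indeed, $x^4/4$ belongs to that class, and with $\alpha_k=\alpha/(k+1)$ and $\alpha x_0^2\ge3$ its iterates satisfy $|x_{k+1}|\ge2|x_k|$ for all $k$.

\subsection{Notations}
We let $\mathbb N:=\{0,1,\dots\}$. For vectors, matrices and pairs of matrices, $\ip\cdot\cdot$ and $\|\cdot\|$ are the Euclidean (Frobenius) inner product and norm. The nuclear and operator norms are $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$. We put $\operatorname{sign}(t):=\{t/|t|\}$ for $t\ne0$ and $\operatorname{sign}(0):=[-1,1]$. A point $Z$ is critical if $0\in\partial f(Z)$.

\section{From factorized Lipschitz losses to bounded subgradient sequences}\label{sec:upper}

We work with the following class of objectives. Neither convexity nor semialgebraicity of the loss is required.

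\begin{assumption}\label{ass}
Let $f(X,Y)=h(XY^\top)$ on $\R^{m\times r}\times\R^{n\times r}$, where $h$ is $\rho$-Lipschitz. There are $\mu\in(0,\rho]$ and $\beta>0$ such that
\[
\ip GL\ge\mu\|L\|-\beta\quad\text{whenever }\operatorname{rank}L\le r\text{ and }G\in\partial h(L).
\]
\end{assumption}

By the chain rule \cite[Theorem 2.3.10]{Cla90}, every subgradient sequence $Z_k=(X_k,Y_k)$ of such a function satisfies
\begin{equation}\label{eq:update}
X_{k+1}=X_k-\alpha_kG_kY_k,\qquad Y_{k+1}=Y_k-\alpha_kG_k^\top X_k,\qquad G_k\in\partial h(X_kY_k^\top).
\end{equation}
The converse holds when $h$ is convex. We call $(Z_k)$ a \emph{$\cG$-sequence} if all the $G_k$ can be taken in the set $\cG$.

The objective \eqref{eq:rpca} is the case of \eqref{eq:sensing} with $N=mn$, sensing matrices $Ne_ie_j^\top$ and observations $NM_{ij}$. For \eqref{eq:sensing}, the elements of $\partial h(L)$ are the matrices $\frac1N\sum_i\sigma_iA_i$ with $\sigma_i\in\operatorname{sign}(\ip{A_i}L-b_i)$. A \emph{sign sequence} is a subgradient sequence that only uses $\sigma_i\in\{-1,0,1\}$. This is what one obtains by assigning the sign $0$, $1$ or $-1$ to a vanishing residual. Sign sequences are $\cG_A$-sequences for the finite set
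\[
\cG_A:=\Bigl\{\frac1N\sum_{i=1}^N\sigma_iA_i:\sigma\in\{-1,0,1\}^N\Bigr\}.
\]
The next proposition is proved in Appendix \ref{app:verify}.

\begin{proposition}\label{prop:verify}
The objective \eqref{eq:sensing} satisfies Assumption \ref{ass} with $\rho=\max_{G\in\cG_A}\|G\|$, $\mu=\sqrt{c/N}$ and any positive $\beta\ge2\|b\|_1/N$. For \eqref{eq:rpca}, this gives $\rho=\sqrt{mn}$, $\mu=1$ and $\beta\ge2\|M\|_1$. For fixed step sizes in $(0,1/\rho)$ and almost every $Z_0$, the subgradient sequence starting at $Z_0$ is unique, and it is a sign sequence with signs $\pm1$.
\end{proposition}

Given step sizes $(\alpha_k)_{k\in\mathbb N}$, set $\alpha_{-1}:=1$ and
\begin{equation}\label{eq:Gamma}
\Gamma_k:=\min_{0\le i\le k}\Bigl(\frac1{\alpha_{i-1}^2}+\sum_{j=i}^{k-1}\alpha_j^2\Bigr).
\end{equation}
Equivalently, $\Gamma_0=1$ and $\Gamma_{k+1}=\min\{\Gamma_k+\alpha_k^2,\alpha_k^{-2}\}$. Our main result is the following.

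\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $\cG\subset\R^{m\times n}$ be finite. There are $\bar\alpha,C>0$ depending only on $(r,\mu,\rho)$, and $C_\cG>0$ depending only on $(r,\mu,\rho,\cG)$, such that the following holds for every subgradient sequence and every $k\in\mathbb N$.
\begin{enumerate}
\item For arbitrary step sizes,
\[
\|Z_k\|^2\le\Bigl(\|Z_0\|^2+\frac{2\sqrt r\,\beta}{\mu}\Bigr)\prod_{j<k}(1+5\rho^2\alpha_j^2).
\]
\item If the step sizes are at most $\bar\alpha$, then
\[
\|Z_k\|^4\le C\Bigl(\|Z_0\|^4+\beta^2+\beta^2\sum_{j<k}\alpha_j^2\Bigr).
\]
\item If the step sizes are nonincreasing and at most $\bar\alpha$, and $(Z_k)$ is a $\cG$-sequence, then
\[
\|Z_k\|^4\le C_\cG\bigl(\|Z_0\|^4+\beta^2\Gamma_k\bigr).
\]
In particular, $\sup_k\|Z_k\|^4\le C_\cG(\|Z_0\|^4+\beta^2/\alpha^2)$ for a constant step size $\alpha\le\bar\alpha$.
\item Suppose that $m=n$ and that all nonzero matrices in $\cG$ are invertible. If the step sizes are at most $\bar\alpha$ and $(Z_k)$ is a $\cG$-sequence, then $\|Z_k\|^4\le C_\cG(\|Z_0\|^4+\beta^2)$.
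\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:proof_main}, and most of it is devoted to (iii). By Proposition \ref{prop:verify}, part (iii) applies to all sign sequences of \eqref{eq:rpca} and \eqref{eq:sensing}, with $\bar\alpha$ and $C_\cG$ independent of $M$ and $b$. When $m=n$, the set $\cG_A$ meets the hypothesis of (iv) for almost every $(A_1,\dots,A_N)$, because $\det\sum_i\sigma_iA_i$ is a nonzero polynomial in these matrices for each $\sigma\ne0$. The threshold $\bar\alpha$ is explicit (see \eqref{eq:const2}) but very conservative, and we have not tried to optimize it or the constants $C$ and $C_\cG$.

Phase retrieval has a single factor and is much simpler. The following bound is proved in Appendix \ref{app:phase}.

\begin{proposition}\label{prop:phase}
Let $\rho$ and $\mu$ be the largest and the smallest positive eigenvalue of $\frac1N\sum_ia_ia_i^\top$. Every subgradient sequence of \eqref{eq:phase} with step sizes at most $\bar\alpha:=\mu/\rho^2$ satisfies $\|x_k\|^2\le\|x_0\|^2+4\|b\|_1/(N\mu)$ for all $k$.
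\end{proposition}

We now turn to convergence. With $\rho$ as in Proposition \ref{prop:verify} or \ref{prop:phase}, the three objectives are $\rho$-weakly convex. Following \cite{DD19}, we measure stationarity by the gradient of the Moreau envelope $e(Z):=\min_{Z'}\{f(Z')+\rho\|Z'-Z\|^2\}$.

\begin{corollary}\label{cor:conv}
Let $(Z_k)$ be any subgradient sequence of one of the objectives in Examples \ref{ex:rpca}--\ref{ex:sensing}.
\begin{enumerate}
\item If $\sum\alpha_k^2<\infty=\sum\alpha_k$, then $(Z_k)$ is bounded and its limit points are critical.
\item If $\alpha_k=\alpha/(k+1)$, with any $\alpha>0$, then $(Z_k)$ converges to a critical point.
\item If the step sizes are at most $\bar\alpha$, then for some $C'$ depending only on $f$ and $Z_0$,
\[
\min_{j<k}\|\nabla e(Z_j)\|^2\le C'\,\frac{1+\sum_{j<k}\alpha_j^2}{\sum_{j<k}\alpha_j}\qquad\text{for all }k\ge1.
\]
\end{enumerate}
\end{corollary}

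See Appendix \ref{app:conv} for the proof. On the three examples, part (ii) removes the smallness condition from \cite[Corollary 2.9]{CLL26}. Part (iii) is the rate of Davis and Drusvyatskiy \cite{DD19} without their hypothesis of bounded subgradients. It holds even for the divergent sequences of the next section.

\section{Escape to infinity with slowly vanishing step sizes}\label{sec:lower}

A single instance in three variables attains the bounds (ii) and (iii) of Theorem \ref{thm:main}. With $X=(x,z)^\top$ and $Y=y$, let
\begin{equation}\label{eq:hard}
f(X,Y):=\tfrac12|xy-1|+\tfrac12|xy-3|+|zy|.
\end{equation}
This is \eqref{eq:sensing} with $r=1$, $A_1=A_2=(3/2,0)^\top$, $A_3=(0,3)^\top$ and $b=(3/2,9/2,0)$. Condition \eqref{eq:rip} holds, so its continuous-time trajectories are bounded \cite[Proposition 2.5]{CLL26}. In discrete time, the oscillation of $z$ around zero slowly shrinks $y$. Each time $xy$ falls below $1$, the step that restores it also increases $x$.

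\begin{theorem}\label{thm:lower}
There is $\hat\alpha>0$ such that the following holds for the objective \eqref{eq:hard} and all nonincreasing step sizes in $(0,\hat\alpha]$.
\begin{enumerate}
\item Every sign sequence with signs $\pm1$ that starts in the box $200\le x\le201$, $|y|\le1$, $|z|\le1$ satisfies $x_k^4\ge\Gamma_k/1000$ for all $k$. In particular, this holds for the unique subgradient sequence from almost every point of the box.
\item Some subgradient sequence starting at $x=y=1$, $z=0$ satisfies $x_k^4\ge\sum_{j<k}\alpha_j^2$ for all $k$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:proof_lower}. Part (ii) shows that finiteness of $\cG$ cannot be dropped from Theorem \ref{thm:main}(iii).

The same sequences occur in robust PCA of rank one, for initial points in a subspace. Take
\[
M=\begin{pmatrix}1&3&0&0\\3&1&0&0\end{pmatrix}^{\!\top},\qquad X=(x,x,z,z)^\top,\qquad Y=(y,y)^\top,
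\]
and use the signs $\sigma_1,\sigma_2,\sigma_3$ for all the residuals $xy-1$, $xy-3$, $zy$ respectively. Then \eqref{eq:update} preserves this form and acts on $(x,y,z)$ as the subgradient method for \eqref{eq:hard} with step sizes $2\alpha_k$.

For nonincreasing step sizes, \eqref{eq:Gamma} shows that $\Gamma_k$ is bounded if $\sum\alpha_k^2<\infty$ or $\inf\alpha_k>0$, and tends to infinity otherwise. Theorems \ref{thm:main} and \ref{thm:lower} therefore give the following characterization.

\begin{corollary}\label{cor:iff}
Let $(\alpha_k)$ be positive and nonincreasing. The following are equivalent.
\begin{enumerate}
\item For every objective \eqref{eq:rpca} and all sufficiently small $\lambda>0$, every sign sequence with step sizes $(\lambda\alpha_k)$ is bounded.
\item The same holds for every objective \eqref{eq:sensing} satisfying \eqref{eq:rip}.
\item $\sum\alpha_k^2<\infty$ or $\inf\alpha_k>0$.
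\end{enumerate}
With arbitrary subgradient sequences in place of sign sequences, \textup{(i)} and \textup{(ii)} are each equivalent to $\sum\alpha_k^2<\infty$.
\end{corollary}

For $\alpha_k=\alpha/(k+1)^\gamma$ with small $\alpha$, evaluating \eqref{eq:Gamma} gives the worst-case growth of sign sequences:
\[
\begin{array}{c|ccccc}
\gamma&0&(0,\frac14]&[\frac14,\frac12)&\frac12&>\frac12\\[2pt]\hline
\rule{0pt}{14pt}\text{order of }\|Z_k\|&1&k^{\gamma/2}&k^{(1-2\gamma)/4}&(\log k)^{1/4}&1
\end{array}
\]
We do not know whether escape can occur in robust PCA from a set of initial points of positive measure.

\section{Proofs of main results}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof_main}

Replacing $(Z_k,G_k,\alpha_k,\mu)$ by $(\sqrt{\rho/\beta}\,Z_k,\,G_k/\rho,\,\rho\alpha_k,\,\mu/\rho)$ preserves the recursion in \eqref{eq:update} and changes $\Gamma_k$ by a factor at most $\max\{\rho^2,\rho^{-2}\}$. We may thus assume $\rho=\beta=1$ and $\mu\le1$. For $Z=(X,Y)$, define
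\begin{gather*}
L:=XY^\top,\quad \ell:=\|L\|,\quad P:=XX^\top,\quad Q:=YY^\top,\quad D:=X^\top X-Y^\top Y,\\
E:=\|D\|^2=\|P\|^2+\|Q\|^2-2\ell^2,\qquad U:=\tfrac12\bigl(\|Z\|^2-\|D\|_*\bigr).
\end{gather*}
Let $\cP$ be the positive semidefinite operator $T\mapsto PT+TQ$ on $\R^{m\times n}$.

A \emph{step} is a transition from $Z$ to $Z^+:=(X-\alpha GY,\,Y-\alpha G^\top X)$, where
\[
\alpha>0,\qquad\|G\|\le1,\qquad\ip GL\ge\mu\ell-1.
\]
For any function $\phi$ of $Z$, we write $\phi^+:=\phi(Z^+)$ and $\Delta\phi:=\phi^+-\phi$. To a step we attach
\[
g:=\|(GY,G^\top X)\|,\qquad\omega:=\alpha\|\cP G\|,\qquad u:=\ell+\omega.
\]
Note that $g\le\|Z\|$ and $\alpha g^2=\alpha\ip G{\cP G}\le\omega$. Since $\ip{PG}{GQ}=\|X^\top GY\|^2\ge0$, we also have
\begin{equation}\label{eq:PG}
\|PG\|^2+\|GQ\|^2\le\|\cP G\|^2\le2\bigl(\|PG\|^2+\|GQ\|^2\bigr).
\end{equation}
We need five lemmas, of which the first two are elementary.

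\begin{lemma}\label{lem:static}
We have $0\le U\le\sqrt r\,\ell$, and $2\ip TL-\ip T{\cP T}\le U$ for all $T\in\R^{m\times n}$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_r$ be an orthonormal eigenbasis of $D$, and put $x_i:=Xv_i$ and $y_i:=Yv_i$. The eigenvalues of $D$ are $\|x_i\|^2-\|y_i\|^2$, so $U=\sum_i\min\{\|x_i\|^2,\|y_i\|^2\}$. Also $L=\sum_ix_iy_i^\top$, and $\ip{x_i}{x_j}=\ip{y_i}{y_j}$ for $i\ne j$. Hence $\ell^2\ge\sum_i\|x_i\|^2\|y_i\|^2\ge U^2/r$. Finally,
\[
2\ip TL-\ip T{\cP T}=\sum_i\bigl(2x_i^\top Ty_i-\|T^\top x_i\|^2-\|Ty_i\|^2\bigr),
\]
and completing either square bounds the $i$-th term by $\min\{\|x_i\|^2,\|y_i\|^2\}$.
\end{proof}

\begin{lemma}\label{lem:step}
Every step satisfies
\begin{equation}\label{eq:ZD}
\Delta\|Z\|^2=-4\alpha\ip GL+\alpha^2g^2,\qquad\|\Delta D\|_*\le\alpha^2g^2,\qquad\Delta U\le\alpha\bigl(\omega-2\ip GL\bigr).
\end{equation}
If $\alpha\le1$, then also
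\begin{gather}
\|\Delta L+\alpha\cP G\|\le\alpha\omega/2,\qquad\|\Delta L\|\le2\omega,\qquad\ell^+\le2u,\label{eq:L}\\
\|\Delta P\|,\|\Delta Q\|\le2\alpha u,\qquad\|\Delta\cP\|_{\rm op}\le4\alpha u,\label{eq:P}\\
\Delta E\le-\omega^2+4\alpha^2u^2.\label{eq:E}
\end{gather}
\end{lemma}

\begin{proof}
Expanding the products gives the formula for $\Delta\|Z\|^2$ and
\begin{align*}
\Delta D&=\alpha^2(Y^\top G^\top GY-X^\top GG^\top X),&\Delta L&=-\alpha\cP G+\alpha^2(GY)(X^\top G),\\
\Delta P&=-\alpha(GL^\top+LG^\top)+\alpha^2GQG^\top,&\Delta Q&=-\alpha(G^\top L+L^\top G)+\alpha^2G^\top PG.
\end{align*}
With $\alpha g^2\le\omega$ and \eqref{eq:PG}, these yield \eqref{eq:ZD}--\eqref{eq:P}. Moreover,
\[
2\ip D{\Delta D}=2\alpha^2\bigl(\|GL^\top\|^2+\|G^\top L\|^2-\|PG\|^2-\|GQ\|^2\bigr)\le4\alpha^2\ell^2-\omega^2
\]
and $\|\Delta D\|^2\le\alpha^2\omega^2$. Adding these gives \eqref{eq:E}.
\end{proof}

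By \eqref{eq:L}, the product $L$ moves approximately by $-\alpha\cP G$, and $\cP$ can be arbitrarily ill conditioned. We next construct a function that vanishes when $\ell$ is below a prescribed level, and that cannot increase when $\omega$ is small compared with $\ell$. The construction exploits the bounded number of distinct eigenvalues of $\cP$. Finite dimension plays a similar role in last-iterate bounds for convex problems \cite{BCCP26}, although we do not use those results. Set
\begin{equation}\label{eq:const1}
d:=(r+1)^2,\qquad\epsilon:=\mu/40,\qquad q:=\sqrt r/\epsilon^2,\qquad\kappa:=q^{d+1}.
\end{equation}
List the eigenvalues $\lambda_i(P)$ and $\lambda_j(Q)$ in nonincreasing order, padded with zeros. Let $p_1\le\dots\le p_d$ be the numbers $\lambda_i(P)+\lambda_j(Q)$ with $1\le i,j\le r+1$. Every eigenvalue of $\cP$ is among them. By Weyl's inequality and \eqref{eq:P}, $|\Delta p_j|\le4\alpha u$ when $\alpha\le1$. For $s>0$, let
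\begin{equation}\label{eq:R}
R_s(Z):=\ip L{(\cP+s)^{-1}L}=\max_T\bigl\{2\ip TL-\ip T{\cP T}-s\|T\|^2\bigr\}.
\end{equation}
For $\theta>0$, put $K_j:=q^j\theta$ for $0\le j\le d$ and $s_j:=\epsilon p_j+K_j$ for $1\le j\le d$. Define
\[
\varphi_0:=U-\sqrt r\,\theta,\qquad\varphi_j:=R_{s_j}-\frac{K_j^2}{s_j}\quad(1\le j\le d),\qquad H_\theta:=\max\{0,\varphi_0,\dots,\varphi_d\}.
\]

\begin{lemma}\label{lem:H}
Let $\theta\ge1/\epsilon$.
\begin{enumerate}
\item $U-\sqrt r\,\theta\le H_\theta\le U$.
\item $H_\theta=0$ if $\ell\le\theta$, and $H_\theta>0$ if $\ell\ge\kappa\theta$.
\item Every step with $\alpha\le1$ and $H_\theta^+>0$ satisfies $\Delta H_\theta\le\alpha(6\omega-\mu u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma \ref{lem:static} gives $R_s\le U$, hence (i). Since $U\le\sqrt r\,\ell$ and $R_s\le\ell^2/s$,
\begin{equation}\label{eq:active}
\varphi_j>0\ \Longrightarrow\ \ell>K_j\qquad(0\le j\le d).
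\end{equation}
If $\ell\ge\kappa\theta=qK_d$, then $s_dR_{s_d}\ge\frac{s_d}{p_d+s_d}\ell^2\ge\frac\epsilon2q^2K_d^2>K_d^2$. This proves (ii).

For (iii), choose $j$ with $\varphi_j^+=H_\theta^+$. It suffices to bound $\Delta\varphi_j$. By \eqref{eq:active}, $1/\epsilon\le K_j<\ell^+\le2u$, so
\begin{equation}\label{eq:cone}
\ip GL\ge\mu\ell-1\ge\mu u-\omega-2\epsilon u.
\end{equation}
If $j=0$, the claim follows from \eqref{eq:ZD} and \eqref{eq:cone}.

Let $j\ge1$. Put $s:=s_j^+$, and let $T:=(\cP^++s)^{-1}L^+$ be the maximizer in \eqref{eq:R} at $Z^+$. By Lemma \ref{lem:static} and $\varphi_0^+\le\varphi_j^+$,
\[
s\|T\|^2+\frac{K_j^2}s\le U^+-R_s(Z^+)+\frac{K_j^2}s\le\sqrt r\,\theta\le\epsilon^2K_j.
\]
As $s\ge K_j$, this gives $\|T\|\le\epsilon$. It also gives $K_j\le s/2$, that is, $s\le2\epsilon p_j^+$.

We next show that $sT$ is small. Decompose $L^+=\sum_{i=1}^dL_i$ orthogonally with $\cP^+L_i=p_i^+L_i$, where some $L_i$ may be zero. Then
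\[
\|sT\|^2=\sum_{i=1}^d\Bigl(\frac s{p_i^++s}\Bigr)^2\|L_i\|^2.
\]
The terms with $i\ge j$ contribute at most $4\epsilon^2(\ell^+)^2$. If $j\ge2$, put $s':=s_{j-1}^+\le s$. From $\varphi_{j-1}^+\le\varphi_j^+$ we get
\[
0\le R_{s'}(Z^+)-R_s(Z^+)\le\frac{K_{j-1}^2}{s'}-\frac{K_j^2}s.
\]
In particular $s\ge q^2s'\ge2s'$. Since $s'\ge\epsilon p_i^+$ for $i<j$, multiplying by $s'$ gives
\[
K_{j-1}^2\ge\sum_{i=1}^d\frac{s'}{p_i^++s'}\cdot\frac{s-s'}{p_i^++s}\,\|L_i\|^2\ge\frac\epsilon4\sum_{i<j}\Bigl(\frac s{p_i^++s}\Bigr)^2\|L_i\|^2.
\]
As $K_{j-1}\le\ell^+/q\le\epsilon^2\ell^+$, the terms with $i<j$ contribute at most $4\epsilon^3(\ell^+)^2$. Thus $\|sT\|\le3\epsilon\ell^+\le6\epsilon u$.

It follows that $\cP T-L=\Delta L-sT-(\Delta\cP)T$ has norm at most $2\omega+10\epsilon u$. With \eqref{eq:cone},
\[
\ip G{\cP T}\ge\mu u-3\omega-12\epsilon u.
\]
Now use $T$ as a test matrix in \eqref{eq:R} at $Z$. We have $|\Delta s_j|\le4\epsilon\alpha u$, and $t\mapsto K_j^2/t$ is $1$-Lipschitz on $[K_j,\infty)$. By \eqref{eq:L} and \eqref{eq:P},
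\begin{align*}
\Delta\varphi_j&\le2\ip T{\Delta L}+\bigl(\|\Delta\cP\|_{\rm op}+|\Delta s_j|\bigr)\|T\|^2+|\Delta s_j|\\
&\le-2\alpha\ip G{\cP T}+13\epsilon\alpha u\le\alpha(6\omega-2\mu u+37\epsilon u)\le\alpha(6\omega-\mu u).\qedhere
\end{align*}
\end{proof}

Integrating over the level $\theta$ produces a function whose decrease offsets the term $4\alpha^2u^2$ in \eqref{eq:E}. Define
\[
\Psi_{\tau,\Theta}:=\int_\tau^\Theta H_\theta\,d\theta,\qquad V_\tau:=E+\Psi_{\tau,\infty},
\]
and fix
\begin{equation}\label{eq:const2}
\eta:=\frac{\mu^2}{4000},\qquad\delta:=\frac{\eta\mu}{8\kappa},\qquad\bar\alpha:=\frac\delta{12}.
\end{equation}
Call a step \emph{short} if $\omega\le\mu u/12$, and \emph{long} otherwise.

\begin{lemma}\label{lem:V}
Let $\tau\ge1/\epsilon$ and $2\tau\le\Theta\le\infty$. For some $C_r$ depending only on $r$,
\begin{equation}\label{eq:size}
0\le\Psi_{\tau,\Theta}\le U\min\{\ell,\Theta\},\qquad V_\tau\le2\|Z\|^4,\qquad\|Z\|^4\le C_r(V_\tau+\tau^2).
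\end{equation}
Every step with $\alpha\le\bar\alpha$ has the following properties.
\begin{enumerate}
\item $\Delta\Psi_{\tau,\Theta}\le0$ if the step is short or if $\ell^+\le\tau$.
\item $\Delta V_\tau\le-\omega^2/2+64\kappa^2\tau^2\alpha^2$.
\item If $u\ge4\kappa\tau$, then $\Delta V_\tau+\frac\eta\alpha\Delta\Psi_{\tau,\Theta}\le-9\alpha^2u^2-\delta u\min\{u,\Theta\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in \eqref{eq:size} follows from Lemma \ref{lem:H}(i)--(ii), and it implies the second. Lemma \ref{lem:H}(i) also gives $2\sqrt r\,\Psi_{\tau,\infty}\ge\max\{U-\sqrt r\,\tau,0\}^2$. Together with $\|Z\|^2\le\sqrt{rE}+2U$, this gives the third.

Levels $\theta$ with $H_\theta^+=0$ contribute nonpositively to $\Delta\Psi_{\tau,\Theta}$. The other levels lie below $\ell^+\le2u$ and obey Lemma \ref{lem:H}(iii). This proves (i), and shows that $\Delta\Psi_{\tau,\Theta}\le12\alpha u^2$ always.

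Suppose the step is long. Then $\omega^2\ge27\eta u^2$. Since $25\alpha\le\eta$, \eqref{eq:E} gives
\[
\Delta V_\tau+9\alpha^2u^2\le-\omega^2+25\alpha u^2\le-\omega^2/2\le-13\eta u^2.
\]
This proves (ii). Adding $\frac\eta\alpha\Delta\Psi_{\tau,\Theta}\le12\eta u^2$ proves (iii), because $\delta\le\eta$.

Suppose the step is short. If $u<4\kappa\tau$, then (ii) follows from (i) and \eqref{eq:E}. Let $u\ge4\kappa\tau$. We have $\ell^+\ge u-3\omega\ge u/2$, so $H_\theta^+>0$ for $\tau\le\theta\le\min\{u/(2\kappa),\Theta\}$. This interval has length at least $\min\{u,\Theta\}/(4\kappa)$, and $\Delta H_\theta\le-\alpha\mu u/2$ on it. At all other levels $\Delta H_\theta\le0$. Hence
\[
\Delta\Psi_{\tau,\Theta}\le-\frac{\alpha\mu}{8\kappa}\,u\min\{u,\Theta\}.
\]
Taking $\Theta=\infty$ here, and using \eqref{eq:E} and $13\alpha\le\mu/(8\kappa)$, we get $\Delta V_\tau+9\alpha^2u^2\le-\omega^2$. Both (ii) and (iii) follow.
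\end{proof}

Lemma \ref{lem:V}(ii) still allows a gain of order $\alpha^2$ at each step. To remove it, we use further conservation laws. As long as the method draws its matrices from a subset $\cS\subset\cG$, the components of $X$ and $Y$ in the common kernels of these matrices do not move. We form one potential for each $\cS$ and take their maximum. The potentials are calibrated so that using a matrix outside the maximizing subset forces $u$ to be large.

We may discard from $\cG$ all matrices of norm greater than $1$. For $\cS\subset\cG$, let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\bigcap_{G\in\cS}\ker G^\top$ and $\bigcap_{G\in\cS}\ker G$. Both are the identity when $\cS=\emptyset$. Put
\[
\xi_\cS:=\bigl(\|P-\Pi P\Pi\|^2+\|Q-\Pi'Q\Pi'\|^2\bigr)^{1/2},\qquad\zeta_\cS:=\|L-\Pi L\Pi'\|\le\ell.
\]
By Lemma \ref{lem:step}, $|\Delta\xi_\cS|\le3\alpha u$ and $|\Delta\zeta_\cS|\le2u$ when $\alpha\le1$. By Pythagoras' theorem, $E-\xi_\cS^2+2\zeta_\cS^2=E(\Pi X,\Pi'Y)$. For $G\in\cS$ we have $\Pi G=0$ and $G\Pi'=0$, so
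\begin{equation}\label{eq:conserved}
\Delta\bigl(E-\xi_\cS^2+2\zeta_\cS^2\bigr)=0\quad\text{for every step with }G\in\cS.
\end{equation}
There is also a constant $\chi$, depending only on $\cG$, such that for all nonempty $\cS$ and all $Z$,
\begin{equation}\label{eq:chi}
\tfrac12\max_{G\in\cS}\|\cP G\|\le\xi_\cS\le\chi\max_{G\in\cS}\|\cP G\|.
\end{equation}
The left inequality follows from $\cP G=(P-\Pi P\Pi)G+G(Q-\Pi'Q\Pi')$. For the right one, view $\xi_\cS$ and $\max_{G\in\cS}(\|PG\|^2+\|GQ\|^2)^{1/2}$ as seminorms on pairs $(P,Q)$ of symmetric matrices. The first vanishes wherever the second does, so it is bounded by a multiple of the second. Then apply \eqref{eq:PG}.

Set
\[
c_1:=\frac{192}\mu,\quad c_2:=\frac{12}\delta=\frac1{\bar\alpha},\quad c_3:=\frac{12+8c_2}\delta,\quad\Lambda:=2\sqrt{1+(\chi^2+\sqrt r)c_3^2},\quad\Theta:=c_3\Lambda^{|\cG|}.
\]
Then $1/\epsilon\le c_1$ and $4\kappa c_1\le c_2\le c_3$. For $\cS\subset\cG$, with $t:=\Lambda^{|\cS|}$, define
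\[
F_\cS^\alpha:=V_{c_1t}+\frac\eta\alpha\Psi_{c_1t,\Theta}-\xi_\cS^2+2\min\{\zeta_\cS,c_2t\}^2+\frac{t^2}{\alpha^2},\qquad F^\alpha:=\max_{\cS\subset\cG}F_\cS^\alpha.
\]

\begin{lemma}\label{lem:F}
Every step with $\alpha\le\bar\alpha$ and $G\in\cG$ satisfies $F^\alpha(Z^+)\le F^\alpha(Z)$.
\end{lemma}

\begin{proof}
Let $\cS$ attain the maximum at $Z^+$, and write $t:=\Lambda^{|\cS|}$, $\xi:=\xi_\cS$ and $\zeta:=\zeta_\cS$. It suffices to show $\Delta F_\cS^\alpha\le0$. The integrals in $F_\cS^\alpha$ are no larger than those in $F_\emptyset^\alpha$, and $\xi_\emptyset=\zeta_\emptyset=0$. So $F_\cS^\alpha(Z^+)\ge F_\emptyset^\alpha(Z^+)$ implies $(\xi^+)^2\le2c_2^2t^2+t^2/\alpha^2$. As $c_2\alpha\le1$, we obtain
\begin{equation}\label{eq:xi}
\alpha\xi^+\le2t,\qquad-\Delta(\xi^2)\le(\xi^++3\alpha u)^2-(\xi^+)^2\le12tu+9\alpha^2u^2.
\end{equation}
If $u\ge c_2t$, then Lemma \ref{lem:V}(iii) applies with $\tau=c_1t$ and gives
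\begin{equation}\label{eq:large}
\Delta F_\cS^\alpha\le u\bigl(12t-\delta\min\{u,\Theta\}\bigr)+2\Delta\bigl(\min\{\zeta,c_2t\}^2\bigr).
\end{equation}
Recall that $\Theta\ge c_3t\ge c_2t$.

\emph{Case 1: $u\ge c_3t$.} The last term of \eqref{eq:large} is at most $4c_2t|\Delta\zeta|\le8c_2tu$. Hence $\Delta F_\cS^\alpha\le tu(12+8c_2-\delta c_3)=0$.

\emph{Case 2: $\zeta\ge c_2t$.} Then $u\ge c_2t$ and the last term of \eqref{eq:large} is nonpositive. Hence $\Delta F_\cS^\alpha\le tu(12-\delta c_2)=0$.

\emph{Case 3: $u<c_3t$ and $\zeta<c_2t$.} We first show that $G\in\cS$. Suppose not, and let $\cS':=\cS\cup\{G\}$. By \eqref{eq:P}, $\alpha\|\cP^+G\|\le\omega+4\alpha^2u\le2c_3t$. By \eqref{eq:chi} and \eqref{eq:xi},
\begin{equation}\label{eq:inner}
\alpha\|\cP^+G'\|\le4t\quad\text{for all }G'\in\cS.
\end{equation}
Since $4t\le2c_3t$, \eqref{eq:chi} gives $\alpha\xi_{\cS'}^+\le2\chi c_3t$. Therefore
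\[
\alpha^2\bigl(F_{\cS'}^\alpha(Z^+)-E^+\bigr)\ge(\Lambda^2-4\chi^2c_3^2)t^2=(4+4\sqrt r\,c_3^2)t^2.
\]
On the other hand, by \eqref{eq:size} and Lemma \ref{lem:static}, each integral in $F_\cS^\alpha(Z^+)$ is at most $\sqrt r(\ell^+)^2\le4\sqrt r\,c_3^2t^2$. Since $\alpha^2+\eta\alpha\le1$,
\[
\alpha^2\bigl(F_\cS^\alpha(Z^+)-E^+\bigr)\le(3+4\sqrt r\,c_3^2)t^2.
\]
This contradicts the choice of $\cS$, so $G\in\cS$.

Because $\zeta<c_2t$, we have $\Delta(\min\{\zeta,c_2t\}^2)\le\Delta(\zeta^2)$. By \eqref{eq:conserved},
\[
\Delta F_\cS^\alpha\le\Delta\Psi_{c_1t,\infty}+\frac\eta\alpha\Delta\Psi_{c_1t,\Theta}.
\]
If the step is long, then \eqref{eq:inner} and \eqref{eq:P} give $\mu u/12<\omega\le4t+4\alpha^2u\le4t+\mu u/24$, whence $\ell^+\le2u\le c_1t$. So Lemma \ref{lem:V}(i) applies whether the step is short or long, and both terms on the right are nonpositive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
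(i) Let $W:=\max\{\|Z\|^2,\ \|D\|_*+2\sqrt r/\mu\}$. By Lemma \ref{lem:static},
\[
-\ip GL\le1-\frac{\mu U}{\sqrt r}=\frac\mu{2\sqrt r}\Bigl(\frac{2\sqrt r}\mu+\|D\|_*-\|Z\|^2\Bigr)\le\frac12\bigl(W-\|Z\|^2\bigr).
\]
If $\alpha\le1/2$, then \eqref{eq:ZD} gives $\|Z^+\|^2\le(1+\alpha^2)W$. If $\alpha>1/2$, then $\|Z^+\|^2\le(1+\alpha)^2\|Z\|^2\le(1+5\alpha^2)W$. In both cases $\|D^+\|_*\le\|D\|_*+\alpha^2W$. Thus $W^+\le(1+5\alpha^2)W$, and (i) follows since $W(Z_0)\le\|Z_0\|^2+2\sqrt r/\mu$.

(ii) Let $\omega_j$ be the value of $\omega$ at step $j$. Summing Lemma \ref{lem:V}(ii) with $\tau=c_1$ gives
\begin{equation}\label{eq:sum}
V_{c_1}(Z_k)+\frac12\sum_{j<k}\omega_j^2\le2\|Z_0\|^4+64\kappa^2c_1^2\sum_{j<k}\alpha_j^2.
\end{equation}
Now apply \eqref{eq:size}.

(iii) By \eqref{eq:size} and $U\le\|Z\|^2$, for $0<\alpha'\le\alpha\le\bar\alpha$ we have
\begin{gather*}
V_{c_1}(Z)\le F^\alpha(Z)\le2\|Z\|^4+\frac{\Theta\|Z\|^2}\alpha+\frac{3\Theta^2}{\alpha^2},\\
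F^{\alpha'}(Z)\le F^\alpha(Z)+\Theta\|Z\|^2\Bigl(\frac1{\alpha'}-\frac1\alpha\Bigr)+\Theta^2\Bigl(\frac1{\alpha'^2}-\frac1{\alpha^2}\Bigr).
\end{gather*}
Fix $i\ge1$ and let $B:=\max_{j\le i}\|Z_j\|^2$. Apply Lemma \ref{lem:F} and the last inequality alternately. The increments telescope, so for all $j\le i$,
\[
V_{c_1}(Z_j)\le2\|Z_0\|^4+\frac{\Theta B}{\alpha_{i-1}}+\frac{3\Theta^2}{\alpha_{i-1}^2}.
\]
By \eqref{eq:size}, $B^2\le C_r(c_1^2+2\|Z_0\|^4+\Theta B/\alpha_{i-1}+3\Theta^2/\alpha_{i-1}^2)$. Solving this quadratic inequality and using $\alpha_{i-1}\le1$, we find
\[
\|Z_i\|^4\le C_1\bigl(\|Z_0\|^4+\alpha_{i-1}^{-2}\bigr),
\]
where $C_1\ge1$ depends only on $(r,\mu,\cG)$. This also holds for $i=0$. Apply (ii) to the sequence restarted at $Z_i$, and minimize over $i\le k$ to obtain (iii).

(iv) Let $\nu>0$ be a lower bound on the singular values of the nonzero matrices in $\cG$. A step with $G=0$ does not move. For any other step, \eqref{eq:PG} gives
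\[
\omega^2\ge\alpha^2\nu^2\bigl(\|P\|^2+\|Q\|^2\bigr)\ge\alpha^2\nu^2\|Z\|^4/(2r).
\]
By Lemma \ref{lem:V}(ii), $V_{c_1}$ can increase only if $\|Z\|^4\le C_2:=256r\kappa^2c_1^2/\nu^2$. In that case $\|Z^+\|\le2\|Z\|$ gives $V_{c_1}^+\le32C_2$. Hence $V_{c_1}(Z_k)\le\max\{2\|Z_0\|^4,32C_2\}$, and \eqref{eq:size} concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:proof_lower}

Let $\sigma_1,\sigma_2,\sigma_3$ be the signs chosen for the three residuals in \eqref{eq:hard}, and put $\sigma:=(\sigma_1+\sigma_2)/2$ and $t:=xy$. One step reads
\[
x^+=x-\alpha\sigma y,\qquad y^+=y-\alpha(\sigma x+\sigma_3z),\qquad z^+=z-\alpha\sigma_3y.
\]
In both parts $\sigma_3=\pm1$ and $\sigma_3yz\ge0$, so
\begin{equation}\label{eq:z}
|z^+|=\bigl||z|-\alpha|y|\bigr|,\qquad|z|+|z^+|\ge\alpha|y|.
\end{equation}

(i) By Theorem \ref{thm:main}(iii), there is an absolute constant $C_3$ such that $x_k^4\le C_3/\alpha_k^2$ for all the sequences considered, once $\hat\alpha$ is small. We may therefore fix $\hat\alpha\le10^{-6}$ so that $\alpha_k|x_k|\le1/4$ for all $k$. Let
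\[
\Omega:=\{x\ge100,\ |y|\le1,\ |z|\le1\}.
\]
A step from $\Omega$ satisfies $|\Delta x|\le1$, $|z^+|\le1$ and $|\Delta y|\le2\alpha x\le1/2$. It also satisfies $|y^+|\le1$. This is clear if $|y|\le1/2$. Otherwise $|t|>50$, so $\sigma x+\sigma_3z$ has the sign of $y$, and $|y^+|\le|y|$.

Let $\Phi:=x^4+4t-3t^2$, so that $|\Phi-x^4|\le x^4/2$ when $x\ge99$ and $|y|\le1$. Call a step from $\Omega$ \emph{regular} if $w:=\alpha x^2\le1/4$. We claim that regular steps satisfy
\begin{equation}\label{eq:Phi}
\Delta\Phi\ge\alpha x|z|,\qquad\text{and}\qquad\Delta\Phi\ge\alpha^2\ \text{ if }\sigma\ne0.
\end{equation}
If $\sigma=0$, then $1\le t\le3$, $x^+=x$ and $\Delta t=-\alpha x|z|\in[-1/4,0]$. Hence
\[
\Delta\Phi=|\Delta t|\,(6t-4-3|\Delta t|)\ge|\Delta t|.
\]
If $\sigma=\pm1$, then $\sigma(t-2)=|t-2|\ge1$, and so $|4-6t|\le14|t-2|$. Convexity gives $\Delta(x^4)\ge-4\sigma wt$. Also $\Delta t=x\Delta y+y^+\Delta x=-\sigma w+\varepsilon$ with $|\varepsilon|\le\alpha(x+1)\le w/50$. Therefore
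\[
\Delta\Phi\ge2w|t-2|+(4-6t)\varepsilon-3(\Delta t)^2\ge\Bigl(2-\frac{14}{50}\Bigr)w-3\Bigl(\frac{51}{50}\Bigr)^2w^2\ge\frac w2.
\]
This proves \eqref{eq:Phi}.

If steps $j$ and $j+1$ are both regular, then
\begin{equation}\label{eq:two}
\Phi(Z_{j+2})-\Phi(Z_j)\ge\alpha_{j+1}^2.
\end{equation}
This is immediate from \eqref{eq:Phi} if $\sigma\ne0$ at step $j$. Otherwise $x_{j+1}=x_j$ and $x_jy_j\ge1$. By \eqref{eq:Phi} and \eqref{eq:z}, the left side is then at least $\alpha_{j+1}x_j(|z_j|+|z_{j+1}|)\ge\alpha_{j+1}\alpha_j$.

We now show by induction that $Z_k\in\Omega$ and $x_k^4\ge\Gamma_k/1000$. This is clear for $k=0$. Suppose $Z_0,\dots,Z_{k-1}\in\Omega$. Then $x_k\ge99$ and $|y_k|,|z_k|\le1$. Let $i\le k$ be the least index such that steps $i,\dots,k-1$ are all regular. If $i\ge1$, step $i-1$ is not regular, so $x_i\ge x_{i-1}/2\ge\alpha_{i-1}^{-1/2}/4$. Whether or not $i=0$, we get $x_i\ge200$ and $256x_i^4\ge\alpha_{i-1}^{-2}$. Since $\Phi$ does not decrease along regular steps, summing \eqref{eq:two} gives
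\[
3x_k^4\ge2\Phi(Z_k)\ge2\Phi(Z_i)+\sum_{j=i+1}^{k-1}\alpha_j^2\ge x_i^4+\sum_{j=i+1}^{k-1}\alpha_j^2.
\]
Thus $x_k\ge200/3^{1/4}>100$, and $\Gamma_k\le256x_i^4+1+\sum_{j=i+1}^{k-1}\alpha_j^2\le771x_k^4$. This completes the induction. The statement on almost every initial point follows from Proposition \ref{prop:verify}.

(ii) We maintain $x\ge1$, $xy=1$ and $|z|\le1$. At such a point, $\sigma=-\lambda$ is allowed for every $\lambda\in[0,1]$, and gives
\[
x^+=x+\alpha\lambda y,\qquad y^+=y+\alpha(\lambda x-|z|).
\]
The product $x^+y^+$ is at most $1$ for $\lambda=0$ and at least $1$ for $\lambda=|z|/x$. Choose $\lambda$ in between so that it equals $1$. Then $x^+\ge x$, and the three conditions persist. From $x\Delta y+y^+\Delta x=0$ we get $\lambda=x|z|/(x^2+yy^+)\ge|z|/(2x)$. Hence $\Delta(x^4)\ge4\alpha\lambda x^2\ge2\alpha x|z|$. By \eqref{eq:z},
\[
x_{j+2}^4-x_j^4\ge2\alpha_{j+1}x_j(|z_j|+|z_{j+1}|)\ge2\alpha_{j+1}^2.
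\]
Summing gives $x_k^4\ge1+\sum_{j=1}^{k-1}\alpha_j^2\ge\sum_{j<k}\alpha_j^2$. \qed

\appendix
\section{Omitted proofs}

\subsection{Proof of Proposition \ref{prop:verify}}\label{app:verify}
All subgradients of $h$ lie in the convex hull of $\cG_A$, so $h$ is $\rho$-Lipschitz. For real numbers $v$ and $b_i$,
\begin{equation}\label{eq:scalar}
\sigma_i\in\operatorname{sign}(v-b_i)\ \Longrightarrow\ \sigma_iv=|v-b_i|+\sigma_ib_i\ge|v|-2|b_i|.
\end{equation}
If $\operatorname{rank}L\le r$, then \eqref{eq:rip} gives $\sqrt{c/N}\,\|L\|\le\frac1N\sum_i|\ip{A_i}L|\le\rho\|L\|$. With \eqref{eq:scalar}, this proves Assumption \ref{ass}. For \eqref{eq:rpca} one can take $c=N$.

The set $J$ of points at which some residual with $A_i\ne0$ vanishes is null, since these residuals are nonzero polynomials. For fixed $G\in\cG_A$, the update \eqref{eq:update} is a linear map, and it is invertible because $\alpha_k\rho<1$. For each $k$ there are finitely many possible compositions of the first $k$ updates. The preimages of $J$ under all these compositions thus form a null set. A subgradient sequence starting outside this set never meets $J$, by induction on $k$. Its signs are then determined and equal to $\pm1$, except for the irrelevant ones with $A_i=0$. \qed

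\subsection{Proof of Proposition \ref{prop:phase}}\label{app:phase}
Subgradients have the form $Gx$, where $G=\frac1N\sum_i\sigma_ia_ia_i^\top$ with $\sigma_i\in\operatorname{sign}(\ip{a_i}x^2-b_i)$, and $\|G\|_{\rm op}\le\rho$. Let $v$ be the projection of $x$ onto the span of the $a_i$. The component $x-v$ never changes. Put $\beta:=2\|b\|_1/N$. By \eqref{eq:scalar}, $\ip v{Gv}\ge\mu\|v\|^2-\beta$. For $\alpha\le\mu/\rho^2$ we have $\alpha\mu\le1$ and
\[
\|v^+\|^2\le(1-2\alpha\mu+\alpha^2\rho^2)\|v\|^2+2\alpha\beta\le(1-\alpha\mu)\|v\|^2+2\alpha\beta\le\max\{\|v\|^2,2\beta/\mu\}.
\]
The bound follows by induction. \qed

\subsection{Proof of Corollary \ref{cor:conv}}\label{app:conv}
For square summable step sizes, boundedness follows from Theorem \ref{thm:main}(i), or from Proposition \ref{prop:phase} applied to a tail of the sequence. We then use two known facts about a bounded subgradient sequence of a locally Lipschitz semialgebraic function. Its limit points are critical if $\sum\alpha_k^2<\infty=\sum\alpha_k$ \cite[Section 5]{DDKL20}. It converges to a critical point if the step sizes are decreasing and $(k+1)\alpha_k$ lies between two positive constants \cite[Corollary 1.2]{LS25}. These give (i) and (ii).

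For (iii), write $Z_{j+1}=Z_j-\alpha_jv_j$ with $v_j\in\partial f(Z_j)$. We first recall the computation of \cite{DD19}. Let $\hat Z_j$ be the minimizer defining $e(Z_j)$, so that $\nabla e(Z_j)=2\rho(Z_j-\hat Z_j)$. Weak convexity and the definition of $\hat Z_j$ give
\[
\ip{v_j}{\hat Z_j-Z_j}\le f(\hat Z_j)-f(Z_j)+\tfrac\rho2\|\hat Z_j-Z_j\|^2\le-\tfrac\rho2\|\hat Z_j-Z_j\|^2.
\]
Therefore
\[
e(Z_{j+1})\le f(\hat Z_j)+\rho\|\hat Z_j-Z_{j+1}\|^2\le e(Z_j)-\frac{\alpha_j}4\|\nabla e(Z_j)\|^2+\rho\alpha_j^2\|v_j\|^2.
\]
Since $e\ge0$, it remains to bound $\sum_{j<k}\alpha_j^2\|v_j\|^2$ by a multiple of $1+\sum_{j<k}\alpha_j^2$. For \eqref{eq:phase}, this follows from Proposition \ref{prop:phase}. For \eqref{eq:rpca} and \eqref{eq:sensing}, in the normalization of Section \ref{sec:proof_main} we have $\alpha_j^2\|v_j\|^2\le\alpha_j\omega_j\le\alpha_j^2+\omega_j^2$, and \eqref{eq:sum} applies. \qed

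\end{document}
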